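# Multi-dividing ontology learning with piecewise monotone additive functions: the logarithmic exponent 3/4 in every fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-dividing ontology learning, or $k$-partite ranking, seeks a score that puts $k$ branches in a prescribed order. Gao and Chen analysed additive scores $g_1(v_1)+\dots+g_p(v_p)$ for balanced samples, with each $g_t$ in the span of finitely many basis functions. We remove the basis and the balance condition. Each $g_t$ may be any function with a bounded number of monotone pieces, and each branch is assumed to have a bounded density with respect to some product measure. For fixed $k$ and fixed $p\ge2$, we prove that the empirical criterion converges uniformly at rate $n^{-1/2}(\log n)^{3/4}(\log\log n)^4$, where $n$ is the smallest sample size. Every algorithm that returns such a score has worst-case excess risk at least of order $n^{-1/2}(\log n)^{3/4}$. The main step extends the planar discrepancy theorem of Leighton and Shor, up to the $\log\log n$ factor, to additive threshold sets in every fixed dimension.

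**Keywords:** Ontology, Multi-dividing setting, Additive model, Glivenko–Cantelli class, Generic chaining

## Introduction

An ontology is a graph of concepts, very often a tree. Multi-dividing ontology learning maps each concept to a real number so that the branches of the tree occupy successive parts of the line. Its criterion is a sum of areas under receiver operating characteristic curves.

Agarwal et al. [3] bounded the estimation error of one such area by shatter coefficients. Clémençon et al. [4] studied its maximization through $U$-processes, and Clémençon et al. [5] treated two-sample rank processes under VC-type conditions. Fan et al. [6] considered linear scores of growing dimension. Gao and Farahani [2] gave multi-dividing bounds for convex losses. Chen and Samworth [7] proved consistency of likelihood estimation in shape-constrained additive models.

Gao and Chen [1] started from the additive model $f(v)=\sum_t g_t(v_t)$. They expanded each $g_t$ in $d$ basis functions and showed that the empirical optimum converges when all sample sizes grow at the same rate. They asked what covering numbers can say, what happens for unbalanced trees, and which assumption gives a uniform Glivenko–Cantelli property.

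We study these questions for the additive model itself, assuming only that the $g_t$ are piecewise monotone. This class has infinite VC dimension. For increasing $g_t$ and $p=2$, its level sets are essentially all monotone subsets of the square. Their empirical discrepancy has order $n^{-1/2}(\log n)^{3/4}$, by Shor [8], Leighton and Shor [9], and Rhee and Talagrand [10]. This is the closest earlier result. For $p\ge3$, arbitrary monotone sets have discrepancy at least of order $n^{-1/p}$; see Dudley [11].

We show that additive sets keep the planar exponent $3/4$ in every fixed dimension. Dudley's entropy integral cannot give this, because it already loses a full factor $\log n$ in the plane. Nor is it enough to approximate the $g_t$ separately. Their increments may have very different magnitudes, and a tiny change in one of them may move a level set by a large amount.

The proof uses generic chaining [12] and three further known ideas. Lipschitz curves are nearly straight at most scales (Jones [13]), and we use an entropy version of this fact in the spirit of Hochman and Shmerkin [14]. Additive sets are determined by their one-dimensional marginals (Fishburn et al. [15]). Parties can agree on a number by comparing binary digits (Cole and Vishkin [16]). The principal new ingredient is Lemma 6. It shows that a few linear measurements of each $g_t$ distinguish any two additive surfaces that a suitably long oblique segment separates.

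The next two sections describe the setting. We then state and prove the results, and finish with open problems.

## Ontology learning problem

Each concept is represented by a vector $v\in\mathbb R^p$, and an ontology function assigns it a score $f(v)$. Let $\mathcal M_r$ be the class of functions

$$f(v)=\sum_{t=1}^p g_t(v_t)$$

such that, for each $t$, the line splits into at most $r$ intervals on each of which $g_t$ is monotone. The intervals and the directions of monotonicity may depend on $f$. No continuity or boundedness is required.

A distribution on $\mathbb R^p$ is *$B$-dominated* if it has density at most $B$ with respect to some product probability measure. Independent features with arbitrary marginals give $B=1$.

## Multi-dividing ontology setting

There are $k\ge2$ branches with distributions $\mathcal D_1,\dots,\mathcal D_k$. The sample $S$ consists of independent points $v_i^a\sim\mathcal D_a$, $1\le i\le n_a$. As in [1], put

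$$A(f)=\sum_{a<b}\mathbb P\big(f(V_a)>f(V_b)\big),\qquad 
\widehat A(f,S)=\sum_{a<b}\frac1{n_an_b}\sum_{i,j}I\big(f(v_i^a)>f(v_j^b)\big),$$

where the $V_a\sim\mathcal D_a$ are independent. The dominating product measure may differ from branch to branch. We write

$$\rho(n)=n^{-1/2}(\log n)^{3/4}.$$

Expectations of suprema are outer expectations, and $|\cdot|$ denotes Lebesgue measure on sets.

## Main result and proof

**Theorem 1.** *Fix $p\ge2$, $r\ge1$ and $B\ge1$.*

*(i) If every $\mathcal D_a$ is $B$-dominated and every $n_a\ge16$, then*

$$\mathbb E\sup_{f\in\mathcal M_r}|\widehat A(f,S)-A(f)|\le C_{p,r,B}\,(k-1)\sum_{a=1}^k\rho(n_a)(\log\log n_a)^4 .$$

*Twice this quantity bounds the expected excess risk of an empirical maximizer.*

*(ii) Let $n=\min_a n_a$ be sufficiently large in terms of $r$. For every algorithm with output $\widehat f\in\mathcal M_r$, there are $4$-dominated distributions such that*

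$$\sup_{f\in\mathcal M_r}A(f)-\mathbb E A(\widehat f)\ge c_r\,\rho(n),\qquad c_r>0.$$

Part (i) rests on the following theorem.

**Theorem 2.** *Let $p\ge2$, let $P$ be $B$-dominated, and let $P_n$ be the empirical measure of $n\ge16$ independent points with law $P$. Then*

$$\mathbb E\sup_{f\in\mathcal M_r,\ s\in\mathbb R}\big|(P_n-P)\{f\le s\}\big|\le C_{p,r,B}\,\rho(n)(\log\log n)^4 .$$

*If $P$ is uniform on $[0,1]^p$, the left side is at least $c\rho(n)$ for all large $n$.*

Besides standard inequalities, we use two known results.

**(F1)** Any $m\ge d$ linear forms on $\mathbb R^d$ produce at most $(em/d)^d$ patterns of $I(\text{form}\le0)$ (Sauer's lemma). Given a probability measure on finitely many linear forms and $\varepsilon\le1/2$, one can split $\mathbb R^d$ into at most $\varepsilon^{-Cd}$ classes so that two vectors of one class give different values to $I(\text{form}<0)$ with probability at most $\varepsilon$ [17].

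**(F2)** Let $X_i$ be independent uniform points of $[0,1]^2$ with independent fair signs $\epsilon_i$. Then

$$Z(n):=\mathbb E\max_{\text{up-sets }E}\ \sum_{i\le n}\epsilon_iI(X_i\in E)\asymp\sqrt n(\log n)^{3/4}.$$

This is the up-right matching theorem [8–10], restated by Hall's theorem.

### The approximation statement

Until the proof of Theorem 2, constants depend only on $p$, and $L=2^\ell$ is a sufficiently large power of two. Put $\Omega=[0,2]^p$ and $\mathbf 1=(1,\dots,1)$.

Suppose that all difference quotients of all $g_t$ lie in $[1,\exp(4^L)]$. Define the *height* $h=h_f$ by

$$f(x-h(x)\mathbf 1)=0 .$$

It is nondecreasing in each coordinate, and $h(x+s\mathbf 1)=h(x)+s$. Hence it is 1-Lipschitz for the maximum norm, $\sum_t\partial_th=1$ almost everywhere, and $\{f\le0\}=\{h\le0\}$.

Call $f$ *admissible* if, in addition, $|h(0)|\le2$. For $x\in\Omega$ we then have $|h(x)|\le4$ and $x-h(x)\mathbf 1\in[-4,4]^p$.

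**Proposition 3.** *There are sets $\mathcal N_0,\dots,\mathcal N_L$ of admissible functions, with $\log\#\mathcal N_j\le C2^j\ell^6$, such that for every admissible $f$ the numbers*

$$b_j(f)=2^j\min_{f'\in\mathcal N_j}\int_\Omega|h_f-h_{f'}|$$

*satisfy $b_j(f)\le C$ and $\sum_{j\le L}b_j(f)\le C\sqrt L\,\ell^2$.*

The gain from $L$ to $\sqrt L$ in this sum produces the exponent $3/4$. We need three lemmas. In what follows $N=2^j\le2^L$, the *grid* has mesh $1/N$, and primes mark objects belonging to a second function $f'$.

### Flatness and coarse location

Let $\nu$ be a finite measure on an interval $X$. For a dyadic subinterval $J$, let $\varepsilon_\nu(J)$ be the total variation distance between two distributions on the $L$ equal parts of $J$: the uniform one, and the one proportional to $\nu$. By monotonicity, the distribution function of $\nu$ differs from its chord over $J$ by at most

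$$\nu(J)\big(\varepsilon_\nu(J)+1/L\big).\tag{1}$$

**Lemma 4.** *Suppose that $\nu(J)/|J|\ge\nu(X)/(M|X|)$ for all $J$. Summing over the first $m$ dyadic generations,*

$$\sum_J|J|\,\varepsilon_\nu(J)\le|X|\sqrt{m\,\ell\log M}.$$

*Proof.* Let $E_i=\sum|J|\log(\nu(J)/|J|)$, summed over generation $i$. This sequence is nonincreasing, and its total decrease is at most $|X|\log M$. Pinsker's inequality gives $E_i-E_{i+\ell}\ge2\sum|J|\varepsilon_\nu(J)^2$, summed over generation $i$. Add these inequalities and apply Cauchy–Schwarz. □

**Lemma 5.** *The admissible functions split into at most $e^{CN\ell}$ classes such that any two functions of one class satisfy*

$$\int_\Omega\big(|h-h'|-2/N\big)_+\le\frac{C}{L^3N}.\tag{2}$$

*Proof.* For $i\le j$, round $x$ down to $x^{(i)}\in2^{-i}\mathbb Z^p$ and put $h^{(i)}(x)=2^{-i}\lceil2^ih(x^{(i)})\rceil$. Then $|h^{(i)}-h|\le2^{-i}$. For $s\in2^{-i}\mathbb Z$, the inequality $h^{(i)}(x)\le s$ means $f(x^{(i)}-s\mathbf 1)\le0$. These are linear conditions on $C2^i$ values of the components. By (F1), there are at most $e^{C2^iL}$ functions $h^{(i)}$ on $\Omega$.

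Draw $NL^5$ uniform points of $\Omega$. By a union bound, we can fix them so that, for every $i\le j$, two functions $h^{(i)}$ that agree at these points differ on a set of measure at most $C2^i/(NL^4)$.

Classify $f$ by the values of $h^{(0)},\dots,h^{(j)}$ at the points. Given $h^{(i-1)}(x)$, at most seven linear conditions determine $h^{(i)}(x)$. So (F1) bounds the logarithm of the number of classes by $\sum_{i\le j}C2^i(j-i+\ell)\le CN\ell$.

If $i$ is the first level at which the two rounded heights differ at $x$, then $|h-h'|(x)\le8\cdot2^{-i}$. If there is no such level, then $|h-h'|(x)\le2/N$. Summing over $i$ gives (2). □

### Detecting a separating segment

Assume $N\ge L^2$, and set

$$H=8^{2p+1},\quad \Theta=L^{44\ell},\quad q=300\ell^2,\quad \gamma=\frac1{LN},\quad \delta_0=\frac1{L^4N}.$$

We attach *marks* to each component $g$ of an admissible function. Make the following choices in all possible ways.

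1. Choose a power of two $\delta\in[1/(8HN),1]$, a point $\alpha\in\delta\mathbb Z\cap[-8,8]$ and a sign. Mark $\alpha$. Put $\kappa(s)=\log_\Theta|g(\alpha\pm s)-g(\alpha)|$ for $s>0$.
2. Choose values $z_1<z_2<z_3$ among $\kappa(\delta),\kappa(2\delta),\dots,\kappa(8H\delta)$ with $z_3-z_1\ge2$. Put $V=\lfloor\log_2(z_3-z_1)\rfloor-1$. Admissibility gives $0\le V\le2L$.
3. Choose an integer $v\in[0,2L]$ obtained by rounding $V$, up or down, to a multiple of some power of two. Choose a multiple $m$ of $2^v$ with $|m-z_2|\le5\cdot2^v$.
4. Mark those points $\alpha\pm\kappa^{-1}(m+i/(4\ell))$, $0\le i\le4\ell$, that lie in $[-8,8]$.

There are $O(\ell)$ choices of $v$, so there are $O(N\ell^2)$ marks. The *layout* of $f$ lists, for each component, the cells of mesh $\delta_0$ that contain a mark. There are at most $e^{CN\ell^3}$ layouts.

A dyadic interval $J$ is *recorded* for $g_t$ if $\delta_0\le|J|\le L^2/N$ and its distance from a marked cell is at most $200H|J|$. The *sketch* of $f$ lists, for every $t$ and every recorded $J$, the values of $g_t$ at the endpoints and the moments $\int_Js^ig_t(s)\,ds$, $0\le i\le2q$. For a fixed layout, the sketch is a vector of dimension $O(N\ell^5)$.

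**Lemma 6.** *For each layout and each cube $Q$ of side $8L^2/N$, there is a family of at most $L^C$ linear forms in the sketch with the following property. Let $f,f'$ be admissible with this layout. Let $x(u)=y+uw$, $|u|\le1$, be a segment in $Q\cap[-7,7]^p$, with $y,w\in\delta_0\mathbb Z^p$ and $1/N\le|w_t|\le L^2/N$ for all $t$. If*

$$f(x(u)+\gamma\mathbf 1)\le0\le f'(x(u)-\gamma\mathbf 1)\qquad(|u|\le1),\tag{3}$$

*then some form $T$ of the family satisfies $T(f)<0\le T(f')$.*

*Proof.* We average $f$ over a suitable window of the segment. The marks are needed when the components grow too fast for a fixed window to work.

Let $\delta_t$ be the largest power of two not exceeding $|w_t|/(4H)$. Take $\alpha_t\in\delta_t\mathbb Z$ within $\delta_t$ of $y_t$. For $u\in[1/8,1]$ define $2p$ increasing continuous functions, called *arms*, and their maximum:

$$\kappa_{t,\pm}(u)=\log_\Theta|g_t(x_t(\pm u))-g_t(\alpha_t)|,\qquad K(u)=\max_{t,\pm}\kappa_{t,\pm}(u).$$

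A *mesh parameter* of an arm is a value $u$ with $x_t(\pm u)\in\delta_t\mathbb Z$. Put $u_i=1/4+i/(4H)$ for $0\le i\le H$. Each $[u_i,u_{i+1}]$ contains a mesh parameter of every arm.

Except in one case that is settled directly, we shall find $M>0$, $c\in L^{-5}\mathbb Z$ and a power of two $R\in[L^{-3}/160,1/32]$ such that $W=[c-2R,c+2R]\subset[-1,1]$ and the following hold.

- **(a)** Some $g_{t_0}\circ x_{t_0}$ varies by at least $ML^{-5}/2$ on $[c-L^{-5},c+L^{-5}]$.
- **(b)** Every $g_t\circ x_t$ varies by at most $2\Theta M$ on $W$.
- **(c)** Every $t$ is near or far. *Near* means that $g_t$ has a mark within $32HR|w_t|$ of $x_t(c)$. *Far* means that some recorded endpoint $\xi_t\in x_t([-1,1])$ satisfies $0\le g_t(\xi_t)-g_t(x_t(u))\le ML^{-11}$ for all $u\in W$.

*Case 1: $K(u_{i+1})-K(u_i)<1$ for some $i$.* Take $M=\Theta^{K(u_i)}$ and $R=1/(16H)$. Some component varies by at least $M$ over $[-u_i,u_i]$. The pigeonhole principle gives (a), with $c$ within $L^{-5}$ of this interval. Then $W\subset[-u_{i+1},u_{i+1}]$, which gives (b). Every $t$ is near, because $\alpha_t$ is marked.

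*Case 2: all these increments are at least 1.* We first find a level $m$ on which the arms agree.

Say that an arm is *absent* on $[u,u']$ if its value at $u'$ is at most $K(u)$. Absence passes to subintervals. Divide $[u_0,u_H]$ into eight equal blocks. If some arm is absent on a block but not on the whole interval, pass to that block and repeat. This happens at most $2p$ times.

We end with eight blocks, with endpoints $\bar u_0<\dots<\bar u_8$ taken from the $u_i$. Every arm is either absent on their union or absent on none of them. Call arms of the second kind *present*. An arm attaining $K(\bar u_8)$ is present.

Put $\lambda_i=K(\bar u_i)$, so that $\lambda_{i+1}-\lambda_i\ge1$. On $[\bar u_i,\bar u_{i+1}]$, $i\ge1$, a present arm takes values in $(\lambda_{i-1},\lambda_{i+1}]$. At mesh parameters it therefore takes values

$$z_1\in(\lambda_0,\lambda_2],\qquad z_2\in(\lambda_2,\lambda_4],\qquad z_3\in(\lambda_4,\lambda_6].$$

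The corresponding $V$ satisfies $(\lambda_4-\lambda_2)/4\le2^V\le(\lambda_6-\lambda_0)/2$.

Consider the integer interval spanned by the numbers $V$ of the present arms. Let $v$ be its element divisible by the highest power of two, with $v=0$ if it contains $0$. Then $v$ is a rounding of every one of these numbers, and $2^v$ satisfies the same two bounds. There is a multiple $m$ of $2^v$ in $[\lambda_0,\lambda_6]$ within $2^v$ of $\lambda_3$. It satisfies $|m-z_2|\le5\cdot2^v$ for every present arm, and $m+1\le\lambda_7$.

Consequently, each present arm crosses all levels $m+i/(4\ell)$, $0\le i\le4\ell$, within $[\bar u_0,\bar u_8]$, and the crossing points are marked. Each absent arm has a mesh parameter in $[\bar u_7,\bar u_8]$, where it is at most $m$ while $K\ge m+1$.

Define $s_i$ by $K(s_i)=m+i/(4\ell)$. Put $M_i=\Theta^{K(s_i)}$ and $d_i=s_{i+1}-s_i$. Thus $M_{i+1}=L^{11}M_i$. There is $i\le4\ell-2$ such that

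$$d_i\le L^{-3}/10\qquad\text{or}\qquad d_{i+1}\ge d_i/2,$$

since otherwise repeated halving would give $d_{4\ell-2}\le L^{-4}$. Reversing the segment if necessary, assume that an arm $(t_0,+)$ attains $K(s_{i+1})$. This arm is present, and $g_{t_0}\circ x_{t_0}$ varies by at least $M_{i+1}/2$ on $[s_i,s_{i+1}]$.

For any $u^*\in[1/8,s_{i+2}]$, every $t$ satisfies one of two alternatives.

- **(c1)** There is a mark $x_t(u)$ with $s_i\le u\le u^*+L^{-4}$.
- **(c2)** Some recorded endpoint $\xi_t\in x_t([-1,1])$ satisfies $0\le g_t(\xi_t)-g_t(x_t(u))\le M_i$ for $1/8\le u\le u^*$.

Indeed, if the arm $(t,+)$ is absent, take its mesh point found above. If it is present, it crosses the level $K(s_i)$ at a marked point with parameter at least $s_i$. If (c1) fails, round this point towards $\alpha_t$ to a multiple of $\delta_0$. In both situations we obtain a recorded endpoint $\xi$ such that $x_t([1/8,u^*])$ lies between $\alpha_t$ and $\xi$, and $|g_t(\xi)-g_t(\alpha_t)|\le M_i$. Take $\xi_t=\max(\alpha_t,\xi)$.

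Suppose first that $d_i\le L^{-3}/10$, and take $u^*=s_{i+1}$. For each $t$ satisfying (c1), which includes $t_0$, choose a recorded endpoint $\xi_t$ with

$$x_t(u^*)-L^{-3}|w_t|\le\xi_t\le x_t(u^*)-L^{-3}|w_t|/2 .$$

For the other $t$ use (c2). Put $T(f)=\sum_tg_t(\xi_t)$. Since $L^{-3}|w_t|\le\gamma$, condition (3) gives $T(f')\ge0$. The interval $[\xi_{t_0},x_{t_0}(u^*)+\gamma]$ contains $x_{t_0}([s_i,s_{i+1}])$. Hence (3) also gives $T(f)\le-M_{i+1}/2+pM_i<0$, as required.

Otherwise $d_i>L^{-3}/10$ and $d_{i+1}\ge d_i/2$. Take $M=M_{i+1}$ and a power of two $R\in(d_i/16,d_i/8]$. Choose $c$ within $L^{-5}$ of $[s_i,s_{i+1}]$ so that (a) holds. Then $W\subset[1/8,s_{i+2}]$, which gives (b). The two alternatives, with $u^*=c+2R$, give (c).

*Construction of $T$ from (a)–(c).* Let $u$ be random, with density proportional to $(1-(u-c)^2/R^2)^q$ on $[c-R,c+R]$. Then

$$\mathbb P(|u-c|>R/2)\le\sqrt{2q}\,(3/4)^q\le\Theta^{-2},$$

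and the density is at least 1 when $|u-c|\le2L^{-5}$.

For far $t$ put $T_t(g)=g(\xi_t)$. For near $t$, consider the dyadic intervals whose length lies in $(R|w_t|/4,R|w_t|/2]$. Those meeting $x_t(W)$ are recorded. Take intervals $I_t,I_t^*$ that are unions of them, with

$$x_t([c-R/2,c+R/2])\subset I_t\subset x_t([c-R,c+R])\subset I_t^*\subset x_t(W),$$

and put

$$T_t(g)=\mathbb E\big[g(x_t(u))\mid x_t(u)\in I_t\big]+\Theta^{-2}\big(g(\max I_t^*)-g(\min I_t^*)\big).$$

This is linear in the sketch, because the conditional density is a polynomial of degree $2q$.

In both cases $T_t(g)\ge\mathbb Eg(x_t(u))$ for every increasing $g$. By (b) and (c), also $T_t(g_t)\le\mathbb Eg_t(x_t(u))+ML^{-11}$. Let $T(f)=\sum_tT_t(g_t)$. Then $T(f')\ge\mathbb Ef'(x(u))\ge0$.

With probability at least $L^{-5}$, the interval $[x_{t_0}(u),x_{t_0}(u)+\gamma]$ contains the image of the interval in (a). So (3) gives $\mathbb Ef(x(u))\le-ML^{-10}/2$, and

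$$T(f)\le-ML^{-10}/2+pML^{-11}<0 .$$

Finally, each form constructed above is determined by $y,w,c,R$, the types of the coordinates, and $O(p)$ multiples of $\delta_0$ in the projections of $Q$. This leaves at most $L^C$ possibilities. □

### Proof of Proposition 3

**Step 1: a measure of roughness.** Fix an admissible $f$ and a direction $t$. On each line of $\Omega$ parallel to the $t$-th axis, with coordinate $s$, consider the measures

$$\nu_1=dh+L^{-2}ds,\qquad \nu_2=(ds-dh)+L^{-2}ds .$$

Put $U(x)=x_t-h(x)$. For $E\subset\Omega$ let $F_E(s)=|\{x\in E:U(x)\le s\}|$. The function $\chi(\xi)=\inf\{s:s+F_\Omega(s)\ge\xi\}$ is nondecreasing and 1-Lipschitz. It does not depend on $f$ outside $X=[-8,2^{p+3}-8]$. Put $\nu_3=d\chi+d\xi$ on $X$, and define

$$\beta_j(f)=\sum_{t=1}^p\Bigg[\int\sum_{1/N\le|J|\le L^2/N}|J|\big(\varepsilon_{\nu_1}(J)+\varepsilon_{\nu_2}(J)\big)\,dx_{-t}+\sum_{|J|=1/N}|J|\,\varepsilon_{\nu_3}(J)\Bigg].$$

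The three measures do not depend on $j$, and each dyadic generation occurs for at most $2\ell+1$ values of $j$. Lemma 4 gives

$$\sum_{j\le L}\beta_j(f)\le C\sqrt L\,\ell^2.\tag{4}$$

For the $2\ell$ levels with $N<L^2$, take one function from each class of Lemma 5. Now let $N\ge L^2$. Call a quantity *small* if it is at most

$$C\big(\beta_j(f)+\beta_j(f')+1/L\big)/N .$$

We shall refine the partition of Lemma 5 into $e^{CN\ell^6}$ classes, within each of which $\int_\Omega|h-h'|$ is small. From each class we then take a function whose $\beta_j$ is within $1/L$ of the infimum. By (2) and (4), this proves the proposition. Note that, by (2), the integral of $|h-h'|$ over any set of measure $O(1/L)$ is small.

**Step 2: three kinds of arcs.** Fix a class of Lemma 5 and a member $f_0$, with height $h_0$. Let $\bar y(x)$ be the point $x-h_0(x)\mathbf 1$ rounded down to the grid.

An *arc* is a dyadic interval $J$ on a line of direction $t$. Let $\Delta(J)$ be the increase of $h_0$ along it. The arc is

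- *idle* if $\Delta(J)<30/N$;
- a *terrace* if $|J|-\Delta(J)<30/N$;
- *oblique* otherwise.

Arcs of length $L^2/N$ are *top arcs*. According to their kind, they partition $\Omega$ into sets $\mathrm{Id}_t$, $\mathrm{Te}_t$ and $\mathrm{Ob}_t$. Since $\sum_t\partial_th_0=1$,

$$\Big|\bigcap_t\mathrm{Id}_t\Big|\le\sum_t\int_{\mathrm{Id}_t}\partial_th_0\le C/L^2 .$$

It therefore suffices to treat $\mathrm{Ob}_t$ and $\mathrm{Te}_t$ for each fixed $t$.

A top arc is *clean* for $f$ if $|h-h_0|\le3/N$ throughout it. On any other top arc, the integral of $(|h-h_0|-2/N)_+$ is at least $1/(2N^2)$. By (2), the top arcs that are not clean occupy measure $O(1/L)$.

**Step 3: oblique arcs.** Refine the class by layout. To each $x\in\Omega$ attach the forms of Lemma 6 for the cube centred at $\bar y(x)$. Integrating their counting measure over $x$ gives a measure of mass at most $L^C$. By (F1), we can refine into $e^{CN\ell^6}$ classes so that any $f,f'$ of one class agree on $I(T<0)$ for all forms $T$ attached to $x$, outside a set of $x$ of measure $1/L$.

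Discard the top arcs contained in this exceptional set, and those not clean for both functions. Their total measure is $O(1/L)$.

Let $J$ be an oblique subarc of a remaining top arc. Let $\sigma,\sigma'$ be the chords of $h,h'$ over $J$, and let $e,e'$ be the maximal deviations from these chords. We claim that

$$|h-h'|\le5(e+e')+8\gamma\quad\text{on }J.\tag{5}$$

Otherwise $\max_J|\sigma-\sigma'|>4(e+e')+8\gamma$. After exchanging $f$ and $f'$ if necessary, we have $\sigma'-\sigma>2(e+e')+4\gamma$ on an end quarter of $J$. As $x$ runs over this quarter, the points

$$x-\tfrac12\big(\sigma(x)+\sigma'(x)\big)\mathbf 1$$

form a segment on which $h\le-2\gamma$ and $h'\ge2\gamma$. Because $J$ is oblique and its top arc is clean, each coordinate projection of the segment has half-length between $3/N$ and $L^2/(8N)$. Round the centre and the direction vector to $\delta_0\mathbb Z^p$. The resulting segment satisfies (3), and it lies in the cube attached to every point of the top arc. By Lemma 6, that arc would have been discarded. This proves (5).

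Partition each remaining oblique top arc into its maximal non-oblique dyadic subarcs $J^*$. The parent $J$ of such a subarc is oblique. One of the measures $\nu\in\{\nu_1,\nu_2\}$ satisfies $\nu(J^*)\le37/N$. If $\varepsilon_\nu(J)\le1/4$, then $\nu(J)\le148/N$. The deviation of the distribution function of $\nu$ from its chord is $e$. So (1) shows that, in every case,

$$\min(1,Ne)\le C\big(\varepsilon_{\nu_1}(J)+\varepsilon_{\nu_2}(J)+1/L\big).$$

The same holds for $f'$. Combine this with (5) and $|h-h'|\le6/N$, sum over $J^*$, and integrate over the lines. It follows that $\int_{\mathrm{Ob}_t}|h-h'|$ is small.

**Step 4: the distribution of $U$.** Refine the classes by the values of $\chi$ and $F_{\mathrm{Id}_t}$ at grid points, rounded down to multiples of $1/(LN)$. These are monotone sequences of length $O(N)$ with $O(LN)$ possible values, so there are $e^{CN\ell}$ possibilities.

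The area between two monotone graphs equals the area between the inverse graphs. Hence $\|F_\Omega-F'_\Omega\|_1=\|\chi-\chi'\|_1$, and this is small by (1).

On a clean idle top arc, $U$ is nondecreasing and 1-Lipschitz, and its increase is at least $(L^2-36)/N$. The image of length measure under $U$ is therefore Lebesgue measure on a union of grid cells, plus a positive remainder of mass at most $38/N$. After integration over the lines, $dF_{\mathrm{Id}_t}$ is a measure with constant density on each grid cell, plus a remainder of mass $O(1/L)$. Thus $F_{\mathrm{Id}_t}$ is within $C/(LN)$ of its linear interpolant in the integral norm. So $\|F_{\mathrm{Id}_t}-F'_{\mathrm{Id}_t}\|_1$ is small.

For every $E$ we have $\|F_E-F'_E\|_1\le\int_E|h-h'|$. Subtracting the idle and oblique parts, we conclude that

$$\|F_{\mathrm{Te}_t}-F'_{\mathrm{Te}_t}\|_1\ \text{ is small.}\tag{6}$$

**Step 5: terraces.** By (6), $U$ and $U'$ have nearly the same distribution on $\mathrm{Te}_t$. We now arrange that they also order its points in nearly the same way.

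Let $x^\pm$ be $x$ shifted by $\pm5/N$ in direction $t$, and put $\omega(x)=U(x^+)-U(x^-)$. On a clean terrace top arc, $U$ increases by at most $36/N$. So $\omega$ has integral at most $360/N^2$ outside the two end portions of length $5/N$. Let $G\subset\mathrm{Te}_t$ consist of the points whose top arc is clean for both functions and where $\omega,\omega'\le\gamma$. Markov's inequality gives $|\mathrm{Te}_t\setminus G|=O(1/L)$.

Define

$$\Psi(x)=\sum_{i\ne t}g_i(\bar y_i(x)),\qquad \widetilde U(x)=g_t^{-1}(-\Psi(x)).$$

For $x\in G$ we have $h(x^+)\ge h(x)+4/N$ and $h(x^-)\le h(x)-4/N$. Also $|\bar y_i(x)-(x_i-h(x))|\le4/N$. Therefore

$$x_i-h(x^+)\le\bar y_i(x)\le x_i-h(x^-)\qquad(i\ne t).$$

The equation defining $h$ now gives $U(x^-)\le\widetilde U(x)\le U(x^+)$. Hence $|\widetilde U-U|\le\gamma$ on $G$, and likewise for $f'$.

For each grid cell $I$ put $\Omega_I=\{x\in\Omega:\operatorname{dist}(x_t-h_0(x),I)\le4/N\}$. Then $\sum_I|\Omega_I|\le10|\Omega|$. For $|\Omega_I|>0$, let $\pi_I$ be Lebesgue measure on $\Omega_I\times\Omega_I$ divided by $|\Omega_I|$. The differences $\Psi(x)-\Psi(\tilde x)$ are linear forms in $O(N)$ grid values of the components. By (F1), a last refinement into $e^{CN\ell}$ classes ensures that

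$$\sum_I\pi_I(D)\le L^{-2},$$

where $D$ is the set of pairs that $\Psi$ and $\Psi'$ order in strictly opposite ways.

For $s\in I$, let $m_1(s)$ and $m_2(s)$ be the measures of

$$\{x\in G:\widetilde U\le s<\widetilde U'\}\qquad\text{and}\qquad\{x\in G:\widetilde U'\le s<\widetilde U\}.$$

Both sets lie in $\Omega_I$, and their product lies in $D$. Thus $m_1(s)m_2(s)\le|\Omega_I|\pi_I(D)$, and Cauchy–Schwarz gives $\int\min(m_1,m_2)\le C/(LN)$. Moreover $\int|m_1-m_2|\le\|F_G-F'_G\|_1+C\gamma$, which is small by (6) and the bound on $|\mathrm{Te}_t\setminus G|$. Hence

$$\int_G|\widetilde U-\widetilde U'|=\int|m_1-m_2|+2\int\min(m_1,m_2)$$

is small. Since $|h-h'|=|U-U'|$, the integral $\int_{\mathrm{Te}_t}|h-h'|$ is small as well. □

### Proof of Theorem 2

Constants may now depend on $p,r,B$, and we may assume that $n$ is large.

Compose each coordinate with the quantile function of the corresponding factor of the dominating measure. This preserves piecewise monotonicity, so we may assume that $P$ has density at most $B$ on $[0,1]^p$. Split a level set into its parts in at most $r^p$ boxes, and reflect coordinates. It then suffices to treat sets $E=Q\cap\{f\le0\}$, where $Q$ is a box on whose sides all components are nondecreasing.

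Choose powers of two $L\in[\log n,2\log n)$ and $M=2^J\asymp\sqrt{n/\log n}$. Then $J\le L$.

*Reduction to a finite family.* Let $Q^-\subset Q\subset Q^+$ be the inner and outer closed boxes with corners in $M^{-1}\mathbb Z^p$. By (F1), there are at most $e^{CM\log M}$ possibilities for $Q^-$ together with the trace of $E$ on its lattice points.

Each trace is produced by an admissible function $f^*$ with $|h_{f^*}(0)|\le1$. For constant traces, take $\sum_t(x_t\mp1)$. For the others, require that consecutive lattice values of each component differ by at least 1, that $f^*\le0$ at included points, and that $f^*\ge1$ at excluded points. This system is feasible, by perturbing and rescaling $f$. It has $d=O(M)$ variables and coefficients in $\{0,\pm1\}$, so Cramer's rule gives a solution bounded by $d!$. Interpolate linearly and extend with slope 1. The slopes lie in $[1,\exp(4^L)]$, and the zero set meets the unit cube.

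By monotonicity,

$$Q^-\cap\{h_{f^*}\le-1/M\}\ \subset\ E\ \subset\ \big(Q^-\cap\{h_{f^*}\le1/M\}\big)\cup(Q^+\setminus Q^-).$$

The two sides differ in measure by $O(1/M)=O(\sqrt{\log n/n})$. It is therefore enough to treat $e^{CM\log M}$ sets of the form $Q\cap\{f\le0\}$ with $f$ admissible, the lattice boxes included.

*Chaining.* Since $h-h'$ is constant along the direction $\mathbf 1$, integration along the diagonals issuing from the lower faces of the cube gives

$$\big|(\{f\le0\}\triangle\{f'\le0\})\cap[0,1]^p\big|\le\int_\Omega|h-h'|.$$

For $j\le J$, obtain $E_j$ from $E$ by replacing $f$ with its nearest point of $\mathcal N_j$ and rounding $Q$ to mesh $2^{-j}/L$. There are at most $e^{C2^j\ell^6}$ such sets. With $b_j=b_j(f)+C/L$, we have $|E\triangle E_j|\le2^{-j}b_j$.

Apply Bernstein's inequality and a union bound to all possible sets $E_0$, to all differences $I_{E_j}-I_{E_{j-1}}$, and to all differences $I_E-I_{E_J}$. For $u\ge1$, with probability at least $1-Ce^{-u}$, every $E$ in the family satisfies

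$$|(P_n-P)E|\le Cu\Bigg[\frac{\ell^3}{\sqrt n}\Big(1+\sum_{j\le J}\sqrt{b_j}\Big)+\frac{M\ell^6}{n}+\sqrt{\frac{\log M}{n}}+\frac{M\log M}{n}\Bigg].$$

The last two terms use $b_J\le C$. By Proposition 3 and Cauchy–Schwarz, $\sum_j\sqrt{b_j}\le CL^{3/4}\ell$. The bracket is therefore $O(L^{3/4}\ell^4/\sqrt n)$. Integration over $u$ proves the upper bound.

*Lower bound.* Use only the first two coordinates. On finitely many points with distinct coordinates, every up-set is cut out by a continuous strictly decreasing curve, and hence by a function of $\mathcal M_1$. By desymmetrization, the expected discrepancy is at least $(Z(n)-\sqrt n)/(2n)$. Now apply (F2). □

### Proof of Theorem 1

(i) In the term of $\widehat A$ indexed by $(a,b)$, replace the two empirical measures by the true ones, one at a time. Each replacement changes the term by an average of discrepancies of level sets of $f$. Each branch occurs in $k-1$ terms, so Theorem 2 gives the bound. The excess risk of an empirical maximizer is at most twice the uniform deviation.

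(ii) Reversing the branches and negating $f$ if necessary, assume $n_a=n$ for some $a<k$. We use the first two coordinates and set the others to zero. Put $z=(-1,2)$. The branches other than $a$ and $a+1$ are point masses on the diagonal outside $[-1,2]^2$, in the correct order. A function with strictly increasing components ranks every pair involving them correctly. So it suffices to compare such a function with $\widehat f$ on the pair $(a,a+1)$.

Let $m=C_0n$, where $C_0$ is a large integer depending on $r$. Draw $X_i,\epsilon_i$, $i\le m$, as in (F2). Cut the unit square into $\lfloor\sqrt{m/(12\log m)}\rfloor^2$ equal squares, and let $\mu_i$ be the uniform law on the square containing $X_i$. Condition on the event that no square holds more than twice its expected number of points. This event fails with probability at most $m^{-3}$. On it, every monotone set $E$ satisfies

$$\sum_i|\mu_i(E)-I(X_i\in E)|\le C\sqrt{m\log m},\tag{7}$$

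because $E$ splits at most one square in each diagonal row of squares. Define

$$\mathcal D_{a+1}=\frac1{4m}\sum_i\mu_i+\frac34\delta_z,\qquad 
\mathcal D_a=\mathcal D_{a+1}+\frac1{4m}\sum_i\epsilon_i(\mu_i-\delta_z).$$

Both have density at most 4 with respect to the product of the measures $\frac12(\mathrm{Unif}[0,1]+\delta_{z_t})$, $t=1,2$.

Put $R_f(x)=\mathcal D_{a+1}\{f<f(x)\}$. The term of $A(f)$ for the pair $(a,a+1)$ is

$$\int R_f\,d\mathcal D_{a+1}+\frac1{4m}\,Y(f),\qquad Y(f)=\sum_i\epsilon_i\Big(\int R_f\,d\mu_i-R_f(z)\Big).$$

The first integral is at most $7/32$, with equality when the components are strictly increasing.

Choose strictly increasing components so that $\{f>0\}$ cuts out a maximizing up-set in (F2). Since $z_1<0$ and $z_2>1$, we can also arrange $f(z)=0$. On the square, $R_f$ is then $\frac34I(f>0)$ plus a mixture of indicators of up-sets with total weight at most $\frac14$. By (7) and the symmetry of the signs,

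$$\mathbb EY(f)\ge\tfrac12Z(m)-C\sqrt{m\log m}.$$

A point of $\mathcal D_a$ can be generated as follows. With probability $1/2$ output $z$. Otherwise choose $i$ uniformly, and output a point of $\mu_i$ if $\epsilon_i=1$ and $z$ if $\epsilon_i=-1$. Give the algorithm all the $X_i$, together with the at most $n$ indices used and their signs. The other signs remain fair, and they contribute zero to $\mathbb EY(\widehat f)$.

The function $R_{\widehat f}$ is a mixture, of total weight at most 1, of indicators of level sets of $\widehat f$. Splitting into boxes and using inclusion–exclusion, each such indicator is a signed sum of at most $4r^2$ indicators of monotone sets, in the four possible orientations. Hence

$$\mathbb EY(\widehat f)\le Cr^2\big(Z(n)+\sqrt{m\log m}\big).$$

By (F2), for large $C_0$ and $n$ the difference of the two expectations, divided by $4m$, is at least $c_r\rho(n)$. Some realization of the $X_i$ and $\epsilon_i$ attains this bound. □

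### Consequences and limitations

Theorem 1(i) applies to every subclass of $\mathcal M_r$. In the linear combination setting of [1], it bounds $|\sup\widehat A-\sup A|$ independently of the basis and of its size $d$, provided that the components are constrained to have at most $r$ monotone pieces. No relation between the $n_a$ is needed.

The proof of (i) also covers any monotone $[0,1]$-valued function of $f(v_i^a)-f(v_j^b)$. In particular, the bound holds for the logistic criterion of [1], uniformly in its steepness.

The results have the following limits.

- Some distributional assumption is necessary. On a decreasing line in the plane, $\mathcal M_1$ shatters every finite set.
- The constants grow rapidly with $p$, and nothing is claimed about the cost of computing a maximizer.
- Theorem 1(ii) concerns only algorithms whose output lies in $\mathcal M_r$.
- The upper and lower bounds differ by the factor $(\log\log n)^4$.

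## Conclusion

Consider piecewise monotone additive ontology functions and $B$-dominated branches, with $k$, $r$, $B\ge4$ and $p\ge2$ fixed. The optimal excess risk among algorithms that return such a function is $n^{-1/2}(\log n)^{3/4+o(1)}$, where $n$ is the size of the smallest sample. Maximizing the empirical criterion attains it.

Three problems remain open.

- Can the factor $(\log\log n)^4$ be removed for $p\ge3$?
- What is the joint dependence of the discrepancy on $p$ and $n$?
- Can an algorithm with unrestricted output compete with $\mathcal M_r$ at rate $n^{-1/2}$?
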